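# Sum-of-powers tests without mixing: asymptotic independence and sharp dimension thresholds

Claude

*Autonomous unpublished manuscript*

## Summary

The adaptive two-sample test of Xu et al. (2016) is calibrated under a mixing condition on the $p$ coordinates. We determine what remains of its null theory when that condition is deleted. We keep a common covariance matrix with eigenvalues bounded away from zero and infinity, sub-Gaussian coordinates, and $\log p=o(n^{1/4})$, where $n$ is the total sample size. Throughout this range, the unbiased sums of powers of any fixed orders are asymptotically independent of one another and of the maximum statistic, and their limit laws are infinitely divisible. Asymptotic standard normality at order $\gamma\geqslant2$ is guaranteed if and only if $p=o(n^\gamma)$. For equal group sizes and $p/n^\gamma\to\infty$, we construct pairwise independent two-valued data that produce, up to scale, every centred infinitely divisible limit with finite variance. For some such data, the test studentized by an unbiased variance estimator has Type I error tending to one. For the original, biased sums of even powers, the normal limit with its Gaussian variance holds when $p=o(n)$, and that variance can be wrong otherwise.

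*Some key words*: Infinitely divisible distribution; Noise sensitivity; Pairwise independence; Sum-of-powers test; U-statistic.

## 1. Introduction

To compare two high-dimensional means, Xu et al. (2016) combine several power sums of the sample mean differences with their maximum. The $p$-value rests on three facts: the power sums are jointly asymptotically normal, the maximum has an extreme value limit, and the two are asymptotically independent. These are proved under a bound on the covariance spectrum, a bound on the marginal tails, and geometric strong mixing along the coordinates.

Mixing differs in kind from the other two assumptions, because it restricts the joint law of arbitrarily many coordinates. In the genetic application of that paper, markers are pruned by their pairwise correlations, which leaves higher-order dependence uncontrolled. Remark 4 there suggests a factor model as an alternative, but this also restricts the whole joint law. We ask how far the theory extends with no such restriction.

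The answer is cleanest for the unbiased power sums $U(\gamma)$ of He et al. (2021). Under the spectral and tail bounds alone, and for fixed orders $\gamma$, we prove three results about their null distribution.

First, asymptotic independence needs no mixing anywhere in the range $\log p=o(n^{1/4})$ allowed by Xu et al. (2016). Each $U(\gamma)$ behaves as though its $\binom n\gamma$ summands were independent. Hence a Lindeberg condition is necessary and sufficient for a standard normal limit.

Second, for $\gamma\geqslant2$ the Lindeberg condition is automatic exactly when $p=o(n^\gamma)$. Higher powers therefore tolerate unrestricted dependence in higher dimensions.

Third, infinite divisibility is all that can be said when $p/n^\gamma\to\infty$. For balanced samples, an explicit construction realizes every centred infinitely divisible law of sufficiently small variance.

We also treat the original statistics of Xu et al. (2016). They remain asymptotically independent of the maximum, but for even powers their Gaussian calibration has the lower threshold $p=o(n)$. All proofs are in the Appendix.

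## 2. Some existing results

For the sum of squares, Bai & Saranadasa (1996) and Chen & Qin (2010) obtain normal limits under factor models. Peng & Schick (2018) give sufficient conditions for quadratic forms of general random vectors. For Pearson's statistic with $p$ cells, a change from normal to Poisson limits at $p\asymp n^2$ is known (Rempała & Wesołowski, 2016). This is the prototype for our threshold at $\gamma=2$.

For higher powers, He et al. (2021) prove joint normality of the $U(\gamma)$ and independence from the maximum, under mixing or structural conditions on mixed moments. Zhang et al. (2023) prove joint normality for even orders when the cumulants up to order four decay along some ordering of the coordinates; they do not treat the maximum. A recent preprint (arXiv:2612.46431) gives joint Gaussian approximations for growing orders and a maximum, under a condition on projections of the data. Each of these results restricts the joint law beyond its covariance matrix and marginals. Remark 2 relates the cumulant approach to ours.

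General central limit theorems for degenerate U-statistics are due to de Jong (1990) and Döbler & Peccati (2019). Jammalamadaka & Janson (1986) obtain infinitely divisible limits for triangular arrays of order two. These theorems require conditions on the kernel. We show that for power sums of any fixed order, the spectral bound and marginal moments already give an infinitely divisible approximation.

Our proofs borrow three ideas. The use of conditional characteristic functions goes back to martingale limit theory (Brown & Eagleson, 1971). The asymptotic independence of noise-stable and noise-sensitive functions is due to Benjamini et al. (1999). The example uses the character sums behind the sequences of Gold (1968).

## 3. Main results

### 3·1. *Statistics and conditions*

We observe independent random samples $\{X_{1i}\}_{i=1}^{n_1}$ and $\{X_{2i}\}_{i=1}^{n_2}$ in $\mathbb R^p$, with means $\mu_1,\mu_2$ and a common covariance matrix $\Sigma=(\sigma_{jk})$. The null hypothesis is $H_0:\mu_1=\mu_2$. The two distributions may otherwise differ, and may depend on $n=n_1+n_2$. Throughout,
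$$n\to\infty,\qquad p\to\infty,\qquad n_1/n\to\rho\in(0,1),\qquad \log p=o(n^{1/4}).$$
We write $m=n_1n_2/n$, $v^{(j)}$ for the $j$th coordinate of $v$, and $|v|$ for its Euclidean norm.

*Condition* 1 (Spectrum). All eigenvalues of $\Sigma$ lie in $[B^{-1},B]$ for a constant $B$.

*Condition* 2 (Marginal tails). For a constant $B'$ and all $j,k$, $E\exp\{(X_{k1}^{(j)}-\mu_k^{(j)})^2/B'\}\leqslant2$.

Together with the bound on $\log p$, these are Conditions 1 and 3 of Xu et al. (2016). Their statistics are
$$L(\gamma)=\sum_{j=1}^p(\bar X_1^{(j)}-\bar X_2^{(j)})^\gamma,\qquad L(\infty)=\max_j(\bar X_1^{(j)}-\bar X_2^{(j)})^2/\sigma_{jj}.$$
Put $a_p=2\log p-\log\log p$, $M=mL(\infty)-a_p$ and $G(x)=\exp(-\pi^{-1/2}e^{-x/2})$.

List the pooled sample as $X_1,\ldots,X_n$. For a set $S$ of $\gamma$ indices, of which $c$ belong to the first group, let
$$h(X_S)=\sum_{j=1}^p\prod_{i\in S}X_i^{(j)},\qquad w_S=\frac{(-1)^{\gamma-c}\gamma!}{(n_1)_c(n_2)_{\gamma-c}},$$
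where $(a)_c$ is the falling factorial. The unbiased power sum is
$$U(\gamma)=\sum_{|S|=\gamma}w_Sh(X_S).$$
Equivalently, it is the average of $\sum_j\prod_{r=1}^\gamma(X_{1i_r}^{(j)}-X_{2l_r}^{(j)})$ over distinct $i_1,\ldots,i_\gamma$ and distinct $l_1,\ldots,l_\gamma$. Thus it estimates $\sum_j(\mu_1^{(j)}-\mu_2^{(j)})^\gamma$, and $U(2)$ is the statistic of Chen & Qin (2010). A common shift changes none of these statistics, so under $H_0$ we take $\mu_1=\mu_2=0$.

Let $A_\gamma=\sum_{j,k}\sigma_{jk}^\gamma$. The entrywise power $\Sigma^{\circ\gamma}$ is a principal submatrix of $\Sigma^{\otimes\gamma}$, so its eigenvalues lie in $[B^{-\gamma},B^\gamma]$ and $A_\gamma\asymp p$. Under $H_0$ the $h(X_S)$ are centred and uncorrelated, with variance $A_\gamma$. Hence
$$\tau_\gamma^2=\operatorname{var}\{U(\gamma)\}=A_\gamma\sum_{|S|=\gamma}w_S^2\sim\gamma!\,A_\gamma m^{-\gamma}.$$
We write $T(\gamma)=U(\gamma)/\tau_\gamma$.

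### 3·2. *Asymptotic theory*

Let $\psi(x)=e^{\mathrm ix}-1-\mathrm ix$, and fix a largest order $\gamma_u$. The first result is nonasymptotic and imposes no relation between $n$ and $p$.

PROPOSITION 1. *Let $X_1,\ldots,X_n$ be independent centred vectors in $\mathbb R^p$ with covariance matrix $\Sigma$, where $\lambda_{\max}(\Sigma)\leqslant B$ and $E\{(X_i^{(j)})^4\}\leqslant K$. For $1\leqslant|S|\leqslant\gamma_u$ let*
$$\xi_S=\sum_{j=1}^pc_{Sj}\prod_{i\in S}X_i^{(j)},\qquad|c_{Sj}|\leqslant Kn^{-|S|/2}p^{-1/2},$$
*with nonrandom real coefficients. Then, for a constant $C$ depending only on $B$, $K$ and $\gamma_u$,*
$$\Bigl|E\exp\Bigl(\mathrm i\sum_S\xi_S\Bigr)-\exp\Bigl\{\sum_SE\psi(\xi_S)\Bigr\}\Bigr|\leqslant C(n^{-1/2}+p^{-1/4}).$$

The second result separates the maximum from every statistic of bounded order.

PROPOSITION 2. *Assume Conditions 1–2 and $H_0$. Let $T$ be a sum of square-integrable functions, each depending on at most $\gamma_u$ observations, with $\operatorname{var}(T)=O(1)$. Then for every real $x$,*
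$$E\{e^{\mathrm iT}I(M\leqslant x)\}-G(x)E(e^{\mathrm iT})\to0.$$

Put $\Psi_t(y)=\psi(ty)/y^2$, with $\Psi_t(0)=-t^2/2$. For a finite measure $\nu$ on $\mathbb R$, let $\mathcal I(\nu)$ be the law with characteristic function $\exp(\int\Psi_t\,\mathrm d\nu)$. By Kolmogorov's representation, $\nu\mapsto\mathcal I(\nu)$ is a bijection onto the centred infinitely divisible laws with finite variance, and the variance is $\nu(\mathbb R)$ (Billingsley, 1995, § 28). Define probability measures
$$\nu_{n\gamma}(\cdot)=\sum_{|S|=\gamma}E\{\zeta_S^2\,I(\zeta_S\in\cdot)\},\qquad\zeta_S=w_Sh(X_S)/\tau_\gamma.$$

THEOREM 1. *Let $\Gamma$ be a fixed finite set of positive integers. Assume Conditions 1–2 and $H_0$.*

(i) *The statistics $T(\gamma)$ $(\gamma\in\Gamma)$ and $M$ are asymptotically mutually independent: for all real $t_\gamma$ and $x$,*
$$E\Bigl[\exp\Bigl\{\mathrm i\sum_{\gamma\in\Gamma}t_\gamma T(\gamma)\Bigr\}I(M\leqslant x)\Bigr]-G(x)\prod_{\gamma\in\Gamma}\exp\Bigl(\int\Psi_{t_\gamma}\,\mathrm d\nu_{n\gamma}\Bigr)\to0.$$

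(ii) *The statistic $T(\gamma)$ converges in distribution if and only if $\nu_{n\gamma}$ has a vague limit $\nu$, and its limit is then $\mathcal I(\nu)$. In particular, it converges to $N(0,1)$ if and only if*
$$\nu_{n\gamma}(\{y:|y|>\eta\})\to0\quad\text{for every }\eta>0.\tag{1}$$

(iii) *The vector of the $L(\gamma)$ $(\gamma\in\Gamma)$, standardized by their exact means and standard deviations, is also asymptotically independent of $M$.*

### 3·3. *Dimension thresholds*

To estimate $A_\gamma$ without ordering the coordinates, form the differences $\tilde X_i=(X_{1,2i}-X_{1,2i-1})/\surd2$ for $i\leqslant\lfloor n_1/2\rfloor$. Let $\hat A_\gamma$ be the average of $h(\tilde X_S)^2$ over all sets $S$ of $\gamma$ such indices. This estimator is unbiased whether or not $H_0$ holds. Put $\hat\tau_\gamma^2=\gamma!\,\hat A_\gamma m^{-\gamma}$.

THEOREM 2. *Fix $\gamma\geqslant2$.*

(i) *If $p=o(n^\gamma)$, then under Conditions 1–2 and $H_0$, $T(\gamma)\to N(0,1)$ in distribution and $\hat\tau_\gamma/\tau_\gamma\to1$ in probability.*

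(ii) *If $\limsup p/n^\gamma>0$, there are null distributions whose coordinates are pairwise independent symmetric signs, so that $\Sigma=I_p$, for which $T(\gamma)$ does not converge to $N(0,1)$.*

*Remark* 1. Suppose that $\gamma_0=\min\Gamma\geqslant2$ and $p=o(n^{\gamma_0})$. Let $P_{\min}$ be the smallest of $1-G(M)$ and the normal $p$-values of $U(\gamma)/\hat\tau_\gamma$ $(\gamma\in\Gamma)$. By Theorems 1 and 2, $1-(1-P_{\min})^{|\Gamma|+1}$ is asymptotically uniform under Conditions 1–2 and $H_0$. This adaptive test needs neither mixing nor a bandwidth. Sample variances may replace the $\sigma_{jj}$ in $M$: by Bernstein's inequality their largest relative error is $O_{\mathrm p}\{(\log p/n)^{1/2}\}=o_{\mathrm p}(1/\log p)$.

*Remark* 2. Let $\|\kappa\|^2$ be the sum of squares of all joint fourth cumulants of the coordinates, maximized over the two groups. For $\gamma\geqslant2$, the proof shows that (1) holds whenever $\|\kappa\|^2=o(n^\gamma p^2)$. The decay assumed by Zhang et al. (2023) gives $\|\kappa\|^2=O(p)$, while Conditions 1–2 alone give $\|\kappa\|^2=O(p^3)$.

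The original statistics contain terms with repeated observations, and these lower the threshold. Let $\sigma^2(\gamma)$ and $\mathcal R$ be the null variances and correlation matrix that the $L(\gamma)$ $(\gamma\in\Gamma)$ would have for Gaussian data with covariance matrix $\Sigma$.

THEOREM 3. (i) *Assume Conditions 1–2, $H_0$ and $p=o(n)$. If $\Gamma$ contains an odd integer, assume also that the centred coordinates are uniformly bounded or that $p\log p=o(n)$. Then $\operatorname{var}\{L(\gamma)\}\sim\sigma^2(\gamma)$, and the characteristic function of*
$$\bigl([L(\gamma)-E\{L(\gamma)\}]/\sigma(\gamma)\bigr)_{\gamma\in\Gamma}$$
*equals $\exp(-t^{\mathrm T}\mathcal Rt/2)+o(1)$ at every $t$.*

(ii) *There are null distributions satisfying Conditions 1–2, with $\Sigma=I_p$, such that $\operatorname{var}\{L(\gamma)\}\geqslant(1+c_\gamma p/n)\sigma^2(\gamma)$ for every even $\gamma$, where $c_\gamma>0$ depends only on $\gamma$.*

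Part (ii) uses a scale mixture. For $\gamma=2$ this obstruction is known; see, for example, Wang (2026).

## 4. Examples beyond the threshold

By Theorem 1, every limit law of $T(\gamma)$ is centred and infinitely divisible, with variance at most one. Up to scale, the converse holds.

THEOREM 4. *Let $\gamma\geqslant2$, $n_1=n_2$, $p/n^\gamma\to\infty$ and $0<\epsilon\leqslant1/2$. Every centred infinitely divisible law with variance at most $\epsilon^2/64$ is the limit of $T(\gamma)$ under some sequence of null distributions. In each group the coordinates can be taken to be symmetric, two-valued and pairwise independent, with a common diagonal covariance matrix whose entries lie in $[1-\epsilon,1+\epsilon]$.*

COROLLARY 1. *In the setting of Theorem 4, fix $z\geqslant1$. Among null distributions of the type described there,*

(i) *some sequence has $\lim\operatorname{pr}\{U(\gamma)>z\tau_\gamma\}\geqslant\epsilon^2/(512z^2)$;*

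(ii) *some sequence has $\operatorname{pr}\{U(\gamma)>z\hat\tau_\gamma\}\to1$.*

Thus, even when $\Sigma$ is known, Chebyshev's bound cannot be improved by more than a constant factor.

The construction uses independent blocks of coordinates of the following form. Let $d$ and $N\geqslant d^2$ be powers of two, and let $F$ be the field with $d$ elements. Let $H$ be a binary vector space with $N$ elements that contains $H_0=F\times F$, and put
$$D=\{(y,y^3):y\in F\}\subset H_0.$$
For $|\theta|\leqslant\epsilon/2$ and a character $\chi:H\to\{-1,1\}$, define
$$b(\chi)=1+\theta d^{-1/2}\sum_{u\in D}\chi(u).$$
We show in the Appendix that $|b(\chi)-1|\leqslant\epsilon$ whenever $\chi$ is nontrivial on $H_0$. An $(N,\theta)$-block has one coordinate for each such $\chi$. Each individual draws a uniform label $V\in H$ and has coordinates
$$b(\chi)^{1/\gamma}\chi(V).\tag{2}$$
Distinct nontrivial characters of a uniform label are pairwise independent symmetric signs.

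The block makes a large contribution to $h$ only when the labels of $\gamma$ individuals add up to a point of $D$. The nonzero points of $D$ produce jumps with the sign of $\theta$. If $\theta<0$ and jumps are rare, a typical sample contains none. The statistic then shows the positive drift that compensates for the jumps, while $\hat A_\gamma$ misses their variance. This is the mechanism behind Corollary 1(ii).

*Remark* 3. These negative results concern the power sums and their normal calibration; they are not lower bounds for all tests. In particular, permutation tests remain exact if the two groups have the same distribution. In Theorem 4 the groups share all bivariate marginals, but need not share their joint law.

## Appendix

Below, $C$ denotes a constant that does not depend on $n$ or $p$, and $\circ$ is the entrywise product.

### *Proof of Proposition* 1

We use $|\psi(x)|\leqslant x^2/2$, $|\psi'(x)|\leqslant|x|$ and $|\psi''(x)|=1$.

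*Step* 1: *moment bounds.* Consider a multilinear polynomial of degree at most $\gamma_u$ in independent centred variables with bounded fourth moments. Its $L^4$-norm is at most $C$ times the Euclidean norm of its coefficients. This follows by grouping monomials according to their largest index, applying the martingale inequality $\|\sum d_i\|_4^2\leqslant C\sum\|d_i\|_4^2$, and using induction on the degree.

Let $J\subseteq I$, let $\mathcal S$ be any family of supersets of $I$ of size at most $\gamma_u$, and put
$$V^{(j)}=\sum_{S\in\mathcal S}c_{Sj}\prod_{i\in S\setminus J}X_i^{(j)}.$$
The squared coefficients sum to at most $Cn^{-|I|}p^{-1}$, so
$$E\{(V^{(j)})^4\}\leqslant Cn^{-2|I|}p^{-2},\qquad E|V|^4\leqslant Cn^{-2|I|}.\tag{A1}$$
The $\xi_S$ are orthogonal, and $E\xi_S^2\leqslant Cn^{-|S|}$ by the bound on the eigenvalues of $\Sigma^{\circ|S|}$. Hence
$$E\Bigl(\sum_{S\in\mathcal S}\xi_S\Bigr)^2\leqslant Cn^{-|I|}.\tag{A2}$$

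*Step* 2: *the exponent.* For nonempty $I$, let $D_I$ be the sum of $\xi_S$ over the sets $S$ whose $|I|$ largest elements form $I$, with $D_I=0$ if $|I|>\gamma_u$. Writing $D_i=D_{\{i\}}$, we have
$$\sum_S\xi_S=\sum_iD_i,\qquad D_I=\xi_I+\sum_{l<\min I}D_{I\cup\{l\}}.$$
Fix $l<\min I$ and let $R=\xi_I+\sum_{l'<l}D_{I\cup\{l'\}}$. Then $D_{I\cup\{l\}}=X_l^{\mathrm T}V$, where neither $R$ nor $V$ depends on $X_l$, and $V$ satisfies (A1) for the set $I\cup\{l\}$. Use the identity
$$\psi(a+b)-\psi(a)-\psi(b)=(e^{\mathrm ia}-1)\{\psi(b)+\mathrm ib\}$$
and integrate over $X_l$ first. The term $\mathrm ib$ disappears, so (A1), (A2) and the Cauchy–Schwarz inequality give
$$|E\psi(R+D_{I\cup\{l\}})-E\psi(R)-E\psi(D_{I\cup\{l\}})|\leqslant\tfrac12B\,E(|R|\,|V|^2)\leqslant Cn^{-3|I|/2-1}.$$
Summing over $l$ yields
$$\Bigl|E\psi(D_I)-E\psi(\xi_I)-\sum_{l<\min I}E\psi(D_{I\cup\{l\}})\Bigr|\leqslant Cn^{-3|I|/2}.$$
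Now sum over $I$. Each set with at least two elements occurs exactly once as $I\cup\{l\}$, so the sum telescopes. As there are at most $n^k$ sets of size $k$,
$$\Bigl|\sum_iE\psi(D_i)-\sum_SE\psi(\xi_S)\Bigr|\leqslant Cn^{-1/2}.\tag{A3}$$

*Step* 3: *concentration.* Write $D_i=X_i^{\mathrm T}V_i$, where $V_i$ depends on $X_1,\ldots,X_{i-1}$. Let
$$\Lambda_i=E\{\psi(D_i)\mid X_1,\ldots,X_{i-1}\}=f_i(V_i),\qquad f_i(v)=E\psi(X_i^{\mathrm T}v).$$
The gradient $u(v)=E\{\psi'(X_i^{\mathrm T}v)X_i\}$ satisfies $|u(v)|\leqslant B|v|$, by the Cauchy–Schwarz inequality applied to its inner product with a unit vector. Taylor's theorem gives
$$|f_i(v+\Delta)-f_i(v)-u(v)^{\mathrm T}\Delta|\leqslant B|\Delta|^2/2.$$

For $l<i$, write $V_i=V'+X_l\circ W$, with $V'$ and $W$ not depending on $X_l$. The bounds (A1) apply to $V'$ with $I=\{i\}$, and to $W$ and $X_l\circ W$ with $I=\{i,l\}$. Integrating over $X_l$ first,
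$$E|u(V')^{\mathrm T}(X_l\circ W)|^2\leqslant B^3E\bigl\{|V'|^2\max_j(W^{(j)})^2\bigr\}\leqslant B^3(E|V'|^4)^{1/2}\Bigl[\sum_jE\{(W^{(j)})^4\}\Bigr]^{1/2}.$$
The right-hand side is at most $Cn^{-3}p^{-1/2}$. Also $E|X_l\circ W|^4\leqslant Cn^{-4}$. Therefore
$$E|\Lambda_i-f_i(V')|^2\leqslant Cn^{-3}(p^{-1/2}+n^{-1}).$$
Since $f_i(V')$ does not depend on $X_l$, the Efron–Stein inequality gives $E|\Lambda_i-E\Lambda_i|^2\leqslant Cn^{-2}(p^{-1/2}+n^{-1})$. Hence
$$\sum_iE|\Lambda_i-E\Lambda_i|\leqslant C(p^{-1/4}+n^{-1/2}).\tag{A4}$$

*Step* 4: *conclusion.* Let $\phi_i=E\exp\{\mathrm i(D_1+\cdots+D_i)\}$ and $\phi_0=1$. The conditional mean of $e^{\mathrm iD_i}$ given $X_1,\ldots,X_{i-1}$ is $1+\Lambda_i$, so
$$|\phi_i-(1+E\Lambda_i)\phi_{i-1}|\leqslant E|\Lambda_i-E\Lambda_i|.$$
Because $|1+E\Lambda_i|\leqslant1$, the quantity $|\phi_n-\prod_i(1+E\Lambda_i)|$ is bounded by (A4). Since $\operatorname{Re}E\Lambda_i\leqslant0$ and $|E\Lambda_i|\leqslant C/n$, the product differs from $\exp(\sum_iE\Lambda_i)$ by at most $C/n$. The exponential function is 1-Lipschitz on the left half-plane, so (A3) completes the proof. □

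### *Proof of Proposition* 2

Write $Z=m^{1/2}(\bar X_1-\bar X_2)=\sum_i\alpha_iX_i$, where $\sum_i\alpha_i^2=1$ and $|\alpha_i|\asymp n^{-1/2}$. The next lemma is essentially due to Cai et al. (2014). We include a proof by their method to confirm that it needs neither mixing nor equal distributions.

LEMMA A1. *Under Conditions 1–2 and $H_0$, $\operatorname{pr}(M\leqslant x)\to G(x)$.*

*Proof.* Rescale so that $\sigma_{jj}=1$. Truncate every $X_i^{(j)}$ at $K\{\log(pn)\}^{1/2}$ and recentre. For large $K$, each entry of $\operatorname{cov}(Z)$ changes by at most $(pn)^{-2}$. With probability tending to one, the same is true of every coordinate of $Z$. In particular, the spectrum stays bounded away from zero and infinity.

Let $t=(a_p+x)^{1/2}$ and $\lambda=\pi^{-1/2}e^{-x/2}$. By the Bonferroni inequalities, it suffices to prove for the truncated data that, for each fixed $k$ and each $t'=t+o(1/t)$,
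$$\sum_{|J|=k}\operatorname{pr}\Bigl(\min_{j\in J}|Z^{(j)}|>t'\Bigr)\to\lambda^k/k!.\tag{A5}$$

We use the following theorem of Zaitsev (1987). Let $W$ be a sum of independent centred vectors in $\mathbb R^k$, each of norm at most $\tau$, and let $W'$ be centred Gaussian with the same covariance matrix. For every Borel set $A$ with $\eta$-neighbourhood $A^\eta$,
$$\operatorname{pr}(W\in A)\leqslant\operatorname{pr}(W'\in A^\eta)+C_k\exp\{-\eta/(C_k\tau)\},$$
and the same holds with $W$ and $W'$ interchanged. Here $\tau=C\{\log(pn)/n\}^{1/2}=o\{(\log p)^{-3/2}\}$. We can therefore choose $\eta=o(1/t)$ so that the error is $o(p^{-k})$. It remains to prove (A5) for Gaussian $Z$, for which $p\operatorname{pr}(|Z^{(j)}|>t')\to\lambda$ uniformly in $j$.

Join two coordinates if their covariance exceeds $(\log p)^{-2}$ in absolute value. The rows of the covariance matrix have bounded norm, so all degrees are $O(\log^4p)$. A subvector of length at most $k$ lies in a centred cube of side $Ct$, except with probability $o(p^{-k})$. On this cube, setting the covariances of unjoined pairs to zero changes its density by a factor $1+o(1)$, uniformly. Thus the sets $J$ with no edge contribute $\lambda^k/k!+o(1)$.

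There are at most $p^{c+o(1)}$ sets $J$ with $c<k$ connected components. For such a set, retain two coordinates from one component and one from each of the others. Condition 1 bounds all absolute correlations by some $r<1$. Considering the sum and difference of the retained pair shows that both exceed $t'$ in absolute value with probability at most $p^{-2/(1+r)+o(1)}$. The other $c-1$ coordinates give a factor $O(p^{1-c})$. These sets therefore contribute at most $p^{1-2/(1+r)+o(1)}+o(1)\to0$. □

Let $X^\delta$ be obtained from the sample $X$ by replacing each observation, independently with probability $\delta$, by an independent copy. For a square-integrable function $f$ with Hoeffding decomposition $f=\sum_Sf_S$,
$$E\{f(X)\overline{f(X^\delta)}\}=\sum_S(1-\delta)^{|S|}E|f_S|^2.\tag{A6}$$

Take $f=I(M\leqslant x)$ and $\delta=1/2$. The pairs $(X_i,X_i^{1/2})$ form two centred samples in $\mathbb R^{2p}$, with common covariance matrix
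$$\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}\otimes\Sigma.$$
They satisfy Conditions 1–2. Since $a_{2p}=a_p+2\log2+o(1)$, Lemma A1 in dimension $2p$ gives
$$E\{f(X)f(X^{1/2})\}\to G(x-2\log2)=G(x)^2.$$
Also $(Ef)^2\to G(x)^2$. By (A6), for every fixed $k$,
$$\sum_{1\leqslant|S|\leqslant k}Ef_S^2\to0.\tag{A7}$$

Next let $g=e^{\mathrm iT}$. The Hoeffding components of $T$ vanish above order $\gamma_u$, so (A6) gives
$$E|g(X)-g(X^\delta)|^2\leqslant E\{T(X)-T(X^\delta)\}^2\leqslant2\delta\gamma_u\operatorname{var}(T).$$
Applying (A6) to $g$ with $\delta=1/k$, we obtain $\sum_{|S|>k}E|g_S|^2\leqslant C/k$. Split the covariance of $f$ and $g$ at order $k$. By (A7) and the Cauchy–Schwarz inequality,
$$|E(fg)-Ef\,Eg|\leqslant o(1)+Ck^{-1/2}.$$
Let $n\to\infty$ and then $k\to\infty$. □

### *Proof of Theorem* 1

We have $|w_S|/\tau_\gamma\asymp n^{-\gamma/2}p^{-1/2}$. Hence Propositions 1 and 2 both apply to $T=\sum_\gamma t_\gamma T(\gamma)$, which proves (i).

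The function $\Psi_t$ is continuous and vanishes at infinity. By Proposition 1, vague convergence of $\nu_{n\gamma}$ to $\nu$ therefore implies $T(\gamma)\to\mathcal I(\nu)$. The converse follows from vague compactness and the uniqueness in Kolmogorov's representation. The law $N(0,1)$ corresponds to the unit mass at zero, which gives (1).

Finally, $L(\gamma)$ is a sum of functions of at most $\gamma$ observations. Proposition 2, applied to linear combinations of the standardized $L(\gamma)$, gives (iii). □

### *Proof of Theorem* 2

(i) For any square-integrable $Y$, the Cauchy–Schwarz inequality gives $|E(YX_i)|^2\leqslant B\,EY^2$. Let $q_i(j,k,l,r)=E(X_i^{(j)}X_i^{(k)}X_i^{(l)}X_i^{(r)})$. Taking $Y=X_i^{(j)}X_i^{(k)}X_i^{(l)}$ and summing over $j,k,l$ shows that
$$\sum_{j,k,l,r}q_i(j,k,l,r)^2\leqslant Cp^3.$$
The $q_i$ are bounded. For $\xi_S$ as in Proposition 1 and $\gamma\geqslant2$, we keep two factors in each product and apply the Cauchy–Schwarz inequality:
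$$\sum_{|S|=\gamma}E\xi_S^4\leqslant\frac C{n^{2\gamma}p^2}\sum_{|S|=\gamma}\sum_{j,k,l,r}\prod_{i\in S}|q_i(j,k,l,r)|\leqslant\frac{C\max_i\sum q_i^2}{n^\gamma p^2}\leqslant\frac{Cp}{n^\gamma}.\tag{A8}$$
With $\xi_S=\zeta_S$ this proves (1). Each $q_i$ is a fourth cumulant plus three products of covariances, and the squares of those products sum to $O(p^2)$. This also proves Remark 2.

For $r<\gamma$, put $W=\tilde X_1\circ\cdots\circ\tilde X_r$. Then
$$E\{h(\tilde X_1,\ldots,\tilde X_\gamma)^2\mid\tilde X_1,\ldots,\tilde X_r\}=W^{\mathrm T}\Sigma^{\circ(\gamma-r)}W\leqslant C|W|^2,$$
which has second moment $O(p^2)$. The argument for (A8) gives $E\{h(\tilde X_S)^4\}\leqslant Cp^3$. Hoeffding's variance formula now yields
$$\operatorname{var}(\hat A_\gamma)\leqslant C(p^2/n+p^3/n^\gamma)=o(A_\gamma^2).$$

(ii) Let $N$ be the power of two in $(p/2,p]$. In both groups, take as coordinates the $N-1$ nontrivial characters of a uniform label $V$ in a binary vector space of size $N$, followed by $p-N+1$ independent signs. Then
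$$h(X_S)=N\,I\Bigl(\sum_{i\in S}V_i=0\Bigr)-1+h',$$
where $h'$ is independent of the labels and $E(h'^2)\leqslant N$. For large $p$, it follows that $\operatorname{pr}\{h(X_S)\geqslant N/2\}\geqslant1/(2N)$. On this event $|\zeta_S|\geqslant c(p/n^\gamma)^{1/2}$ for a constant $c>0$. Since $A_\gamma=p$,
$$\nu_{n\gamma}[\{y:|y|\geqslant c(p/n^\gamma)^{1/2}\}]\geqslant N/(8p)\geqslant1/16,$$
and (1) fails. □

### *Proof of Theorem* 3

(i) Fix $j$, put $y_i=\alpha_iX_i^{(j)}$, and let $g_k$ be the $k$th standard normal moment. Expand $(\sum_iy_i)^\gamma$ into products of powers of distinct $y_i$. Write each power as its mean plus a centred part.

Consider the terms whose centred factors have exponents $r_1,\ldots,r_q$. Summing the mean factors over their indices gives bounded coefficients, because $Ey_i=0$ and $\sum_iE|y_i|^r=O(1)$ for $r\geqslant2$. Centred products on different index sets are orthogonal. The sum of these terms therefore has squared $L^2$-norm $O(n^{q-r_1-\cdots-r_q})$, which is $O(1/n)$ unless every exponent equals one.

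When every exponent equals one, the total coefficient of $\prod_{i\in S}y_i$, for $|S|=q$, is
$$(\gamma)_q\,E\Bigl(\sum_{i\notin S}y_i\Bigr)^{\gamma-q}=(\gamma)_q\,g_{\gamma-q}\,\sigma_{jj}^{(\gamma-q)/2}+O(n^{-1/2}).$$
Indeed, the sum has variance $\sigma_{jj}+O(1/n)$ and higher cumulants $O(n^{-1/2})$. Summing over $j$ and using the triangle inequality,
$$\frac{m^{\gamma/2}[L(\gamma)-E\{L(\gamma)\}]}{p^{1/2}}=\sum_{q=1}^\gamma\sum_{|S|=q}\sum_{j=1}^p\frac{(\gamma)_q\,g_{\gamma-q}\,\sigma_{jj}^{(\gamma-q)/2}}{p^{1/2}}\prod_{i\in S}\alpha_iX_i^{(j)}+R_\gamma,\tag{A9}$$
with $ER_\gamma^2\leqslant Cp/n\to0$.

The covariances of the leading terms depend on the data distribution only through $\Sigma$. Their variances are bounded above, and the term $q=\gamma$ bounds them away from zero. Since (A9) also holds for Gaussian data, the variances and correlations of the $L(\gamma)$ agree asymptotically with their Gaussian values.

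Proposition 1 applies to linear combinations of the leading terms with bounded coefficients. As $|\psi(x)+x^2/2|\leqslant\min(x^2,|x|^3)$, it remains to check that $\sum_SE\{\xi_S^2I(|\xi_S|>\eta)\}\to0$ for each $\eta>0$. For $|S|\geqslant2$ this follows from (A8).

Terms with $|S|=1$ occur only for odd $\gamma$. For bounded data they are at most $C(p/n)^{1/2}\to0$ in absolute value. In general their sub-Gaussian norms are at most $C(p/n)^{1/2}$, so they contribute at most $Cp\exp\{-\eta^2n/(Cp)\}$. This tends to zero if $p\log p=o(n)$.

(ii) Let $X_i=R_iW_i$, where $W_i\sim N(0,I_p)$ and, independently, $R_i$ is uniform on $\{0,\surd2\}$. Then $Z$ is distributed as $sW$, where $s^2=\sum_i\alpha_i^2R_i^2$ is independent of $W\sim N(0,I_p)$. We have $Es^2=1$ and $\operatorname{var}(s^2)=\sum_i\alpha_i^4\geqslant1/n$.

For even $\gamma$, $(s^\gamma-1)(s^2-1)\geqslant(s^2-1)^2$. Hence $\operatorname{cov}(s^\gamma,s^2)\geqslant\operatorname{var}(s^2)$, and so $\operatorname{var}(s^\gamma)\geqslant1/n$. Also $Es^{2\gamma}\geqslant1$. Conditioning on $s$ gives
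$$m^\gamma\operatorname{var}\{L(\gamma)\}\geqslant p(g_{2\gamma}-g_\gamma^2)+p^2g_\gamma^2/n.$$
The first term on the right equals $m^\gamma\sigma^2(\gamma)$. □

### *Proof of Theorem* 4

*Step* 1: *the weights.* On $H_0$, a character has the form $(y,z)\mapsto(-1)^{\operatorname{Tr}(ay+cz)}$, where $\operatorname{Tr}$ is the trace from $F$ to the field with two elements. For $(a,c)\neq(0,0)$ let
$$W=\sum_{y\in F}(-1)^{\operatorname{Tr}(ay+cy^3)}.$$
If $c=0$ then $W=0$. Otherwise, using $\operatorname{Tr}(u)=\operatorname{Tr}(u^2)$,
$$W^2=\sum_{z\in F}(-1)^{\operatorname{Tr}(az+cz^3)}\sum_{y\in F}(-1)^{\operatorname{Tr}\{y^2(cz+c^2z^4)\}}.$$
The inner sum vanishes unless $cz+c^2z^4=0$, which has at most four solutions. Thus $|W|\leqslant2d^{1/2}$ and $|b(\chi)-1|\leqslant\epsilon$. The variances $b(\chi)^{2/\gamma}$ of the coordinates (2) therefore lie in $[1-\epsilon,1+\epsilon]$.

*Step* 2: *the kernel of a block.* A block has $N(1-d^{-2})$ coordinates. If the labels of $\gamma$ individuals sum to $v$, its contribution to $h$ is $k(v)=\sum_\chi b(\chi)\chi(v)$, summed over the characters that are nontrivial on $H_0$. Subtracting the $N/d^2$ characters trivial on $H_0$ from the sum over all characters gives
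$$k(v)=N\,I(v=0)+N\theta d^{-1/2}I(v\in D)-Nd^{-2}(1+\theta d^{1/2})I(v\in H_0).\tag{A10}$$
Here $v$ is uniform on $H$ and $Ek=0$. The last term is $O(Nd^{-3/2})$. As $d\to\infty$, the contributions to $Ek^2$ from $\{0\}$, from $D\setminus\{0\}$ and from the remaining points are, respectively,
$$N+o(N),\qquad N\theta^2+o(N),\qquad O(N/d).\tag{A11}$$

*Step* 3: *assembling the blocks.* Let the target law be $\mathcal I(\nu)$, with $\nu(\mathbb R)\leqslant\epsilon^2/64$. Suppose first that $\nu$ consists of a mass $\nu_0\geqslant0$ at zero and positive masses $\nu_1,\ldots,\nu_L$ at nonzero points $x_1,\ldots,x_L$. Put
$$Q=\binom n\gamma,\qquad A=\frac p{1-\sum_{l\geqslant1}\nu_l},\qquad s=(QA)^{1/2}.$$
Then $s\to\infty$, and $s=o(p)$ because $p/n^\gamma\to\infty$. Let $d\to\infty$ through powers of two so slowly that $ds=o(p)$ and $d^2=o(s)$.

For $l\geqslant1$, choose a power of two $N_l$ such that $\theta_l=x_lsd^{1/2}/N_l$ satisfies $\epsilon/4<|\theta_l|\leqslant\epsilon/2$. Then $N_l\asymp sd^{1/2}$, so $d^2\leqslant N_l=o(p)$ for large $n$. Form a vector $Y\in\mathbb R^p$ from the following independent parts:

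(a) $r_l=\lfloor\nu_lA/(\theta_l^2N_l)\rfloor$ blocks with parameters $(N_l,\theta_l)$, for each $l\geqslant1$;

(b) $\lfloor\nu_0A\rfloor$ independent signs;

(c) as many $(N_*,0)$-blocks as will fit, where $N_*$ is the power of two in $(ds/2,ds]$;

(d) independent signs in the remaining $o(p)$ coordinates.

Parts (a) and (b) use at most $16\epsilon^{-2}\nu(\mathbb R)A\leqslant p/2$ coordinates, so this is possible. Give the first group the law of $Y$ and the second the law of $-Y$. Both have mean zero and the same diagonal covariance matrix. By (A11),
$$A_\gamma=p+\sum_{l\geqslant1}r_lN_l\theta_l^2+o(p)=A+o(p).$$

*Step* 4: *the limit.* After changing the sign of the second sample, we have independent copies $Y_1,\ldots,Y_n$ of $Y$, and $U(\gamma)=\sum_S|w_S|h(Y_S)$. Since $n_1=n_2$, the $|w_S|$ are asymptotically equal. Thus $\zeta_S=\{1+o(1)\}h(Y_S)/s$, with a nonrandom $o(1)$ that is uniform in $S$. It follows that
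$$\sum_SE\psi(t\zeta_S)=Q\,E\psi(th/s)+o(1).$$

Write $h=\sum_ak_a$ as the sum of the independent centred contributions of the blocks and the single signs. We have $1+E\psi(th/s)=\prod_a\{1+E\psi(tk_a/s)\}$ and $\sum_a|E\psi(tk_a/s)|=O(1/Q)$. Therefore
$$Q\,E\psi(th/s)=A^{-1}\sum_aE\{k_a^2\Psi_t(k_a/s)\}+O(1/Q).$$

We evaluate this sum using (A10) and (A11). At $v=0$, every block has $k_a/s\to\infty$, so these values contribute $o(1)$. On $D\setminus\{0\}$, a block of type $l$ has $k_a/s\to x_l$, and these values contribute $\nu_l\Psi_t(x_l)+o(1)$ in total. All other block values have total second moment $o(p)$. The single signs contribute $\nu_0\Psi_t(0)+o(1)$. The exponent thus tends to $\int\Psi_t\,\mathrm d\nu$, and Proposition 1 gives $T(\gamma)\to\mathcal I(\nu)$.

A general $\nu$ is a weak limit of finitely supported measures of the same mass, and the corresponding laws converge to $\mathcal I(\nu)$. A diagonal argument in the Lévy metric completes the proof. □

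### *Proof of Corollary* 1

Let $P_\lambda$ be Poisson with mean $\lambda$. If $\nu$ is the mass $\lambda x^2$ at $x\neq0$, then $\mathcal I(\nu)$ is the law of $x(P_\lambda-\lambda)$.

(i) Take $x=2z$ and $\lambda=\epsilon^2/(256z^2)$. The limit has no atom at $z$, and it exceeds $z$ exactly when $P_\lambda\geqslant1$. This has probability $1-e^{-\lambda}\geqslant\lambda/2$.

(ii) Take $x=-\epsilon/8$ and $\lambda\in(0,1)$, and use the construction above with $L=1$ and $\nu_0=0$. Then
$$\operatorname{pr}\{T(\gamma)>\lambda|x|/2\}\to e^{-\lambda}.\tag{A12}$$

Call a label sum exceptional if it lies in $D$ for a block of part (a), or equals zero for a block of part (c). Let $\mathcal E$ be the event that no set of $\gamma$ individuals has an exceptional sum in any block. By the union bound,
$$\operatorname{pr}(\mathcal E^{\mathrm c})\leqslant Qr_1d/N_1+O(Qp/N_*^2)=\lambda+o(1).$$

Let $h^\circ$ be $h$ with the exceptional block values replaced by zero. By (A11) and the independence of the blocks, $\operatorname{var}(h^\circ)=o(p)$. By (A10) and $Eh=0$,
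$$|Eh^\circ|\leqslant C(r_1d^{1/2}+p/N_*)\leqslant Cp/s=o(p^{1/2}).$$
Hence $Q^{-1}\sum_Sh^\circ(Y_S)^2=o_{\mathrm p}(p)$.

By multilinearity, each $h(\tilde X_S)$ is $2^{-\gamma/2}$ times a signed sum of $2^\gamma$ terms $h(Y_{S'})$, and no $S'$ arises twice. Therefore $\hat A_\gamma\leqslant CQ^{-1}\sum_Sh(Y_S)^2$. On $\mathcal E$ we may replace $h$ by $h^\circ$, so $I(\mathcal E)\hat\tau_\gamma/\tau_\gamma\to0$ in probability. Combining this with (A12),
$$\liminf\operatorname{pr}\{U(\gamma)>z\hat\tau_\gamma\}\geqslant e^{-\lambda}-\lambda.$$
A diagonal argument with $\lambda\to0$ proves the claim. □
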